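\documentclass[10pt,reqno]{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\floor}[1]{\lfloor#1\rfloor}
\newcommand{\ceil}[1]{\lceil#1\rceil}
\newcommand{\av}[1]{\langle#1\rangle}
\renewcommand{\Pr}{\operatorname{P}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\dto}{\xrightarrow{d}}
\newcommand{\pto}{\xrightarrow{P}}
\newcommand{\eind}{\stackrel{d}{=}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title[Limits of maxima of linear processes]{Limits of maxima of linear processes with arbitrary innovations and random coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the possible limits of the partial maxima of a linear process with i.i.d.~innovations and random coefficients independent of them. The maxima are divided by constants $a_n\to\infty$ and are not centered, and the defining series is only required to converge. If $a_n=O(\sqrt n)$, every $M_1$ limit is a scale mixture of a Fr\'echet extremal process, and for Fr\'echet index $\alpha>2$ we give a necessary and sufficient condition for convergence. For every other regularly varying sequence $(a_n)$ of positive index, the limits are exactly those of mixtures of stationary infinitely divisible sequences. They are all produced by a single innovation law, which depends only on $(a_n)$ and has finite moments of every order below two.
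\end{abstract}

\maketitle

\section{Introduction}

Let $(X_i)$ be a strictly stationary sequence, let $a_n\to\infty$, and put
\begin{equation}\label{e:Mn}
M_n(t)=\frac1{a_n}\bigvee_{i=1}^{\floor{nt}}X_i,\qquad t\in[0,1],
\end{equation}
with $M_n(t)=X_1/a_n$ for $t<1/n$. Extreme value theory asks which limits $M_n$ can have and when each of them occurs. For i.i.d.~sequences both questions were answered by Gnedenko~\cite{Gn43} and Lamperti~\cite{La64}. A non-zero limit is a multiple of the Fr\'echet extremal process $V_\alpha$, given by
$$\Pr(V_\alpha(t_1)\le x_1,\ldots,V_\alpha(t_d)\le x_d)=\exp\Big\{-\sum_{i=1}^d(t_i-t_{i-1})x_i^{-\alpha}\Big\}$$
for $0=t_0<\cdots<t_d$ and $0<x_1\le\cdots\le x_d$. It occurs precisely when the right tail of $X_1$ is regularly varying with index $-\alpha$.

We study the same two questions for linear processes
\begin{equation}\label{e:lin}
X_i=\sum_{j=0}^\infty C_jZ_{i-j},\qquad i\in\mathbb Z,
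\end{equation}
where the innovations $Z_i$ are i.i.d.~and the coefficient sequence $C=(C_j)$ is independent of them. The existing theory gives sufficient conditions. For regularly varying innovations and suitably summable deterministic coefficients the limit is a multiple of $V_\alpha$, see Davis and Resnick~\cite{DR85}. Krizmani\'c~\cite{Kr20} allowed random coefficients under moment conditions, and proved convergence in the Skorohod $M_1$ topology to a process of the form
\begin{equation}\label{e:mix}
\Theta^{1/\alpha}V_\alpha(\,\cdot\,),\qquad \Theta\ge0\ \text{ independent of }V_\alpha.
\end{equation}
Multivariate and non-stationary extensions, again for regularly varying innovations, are given in \cite{Kr22,Kr26}. In the converse direction, Jacobsen et al.~\cite{JMRS09} showed that regular variation of $X_0$ need not imply that of $Z_0$, even for finite filters.

General stationary sequences have many more limits, see O'Brien et al.~\cite{OTV90}. Long memory infinitely divisible sequences lead to time-changed extremal processes (Owada and Samorodnitsky~\cite{OS15}, Lacaux and Samorodnitsky~\cite{LS16}) and to limits whose marginals are not extreme value distributions (Samorodnitsky and Wang~\cite{SW19}). These models are generated by conservative flows, and moving averages are usually regarded as their short memory counterpart.

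We assume only that the series (\ref{e:lin}) converges, and show that the class of limits is decided by comparing $a_n$ with $\sqrt n$.

If $a_n=O(\sqrt n)$, the processes (\ref{e:mix}) are the only possible limits (Theorem~\ref{t:rigid}). This covers all innovations with finite variance. For $\alpha>2$ we also obtain the exact condition for convergence, and a non-zero limit forces a regularly varying tail on the innovations.

If $a_n$ is regularly varying and $a_n/\sqrt n$ is unbounded, then linear processes with deterministic coefficients have exactly the same limits as stationary infinitely divisible sequences, and random coefficients correspond to mixtures of such sequences (Theorem~\ref{t:univ}). One innovation law, depending only on $(a_n)$, produces all these limits. They include a large explicit class of max-infinitely divisible sup measures (Theorem~\ref{t:maxid}), and for each such $(a_n)$ some limit of $M_n(1)$ is not an extreme value distribution (Corollary~\ref{c:dich}). We do not treat centered maxima, for which non-classical limits already occur in the Gaussian case~\cite{MY75}.

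The comparison sequence $(W_k)$ in the first result is taken from \cite{Kr20}. The main new step there is Proposition~\ref{p:two}, which shows that averaging over the coefficients cannot hide oscillations of the tails. The second result builds on the observation of Bickel and B\"uhlmann~\cite{BB97} that Poisson sums of stationary processes are limits of moving averages. There the innovation law changes along the approximating sequence, whereas we need one process that works for all large $n$. For this we use a lacunary law, in the spirit of Doeblin's universal laws~\cite{Do40}, together with a decomposition of the L\'evy measure into overlapping ranges of heights.

Section~\ref{S:Pre} collects notation and three lemmas. Section~\ref{S:FLT} treats first the normalizations of order at most $\sqrt n$ and then the larger ones.

\section{Preliminaries}\label{S:Pre}

\emph{Partial maxima}. For a stationary sequence $X$ and an interval $I=(s,t]\subseteq(0,1]$ let
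$$M_n^X(I)=\frac1{a_n}\bigvee_{i\in nI}X_i,$$
with the value $X_1/a_n$ if $nI$ contains no integer. Thus $M_n^X(t)=M_n^X((0,t])$ is the process (\ref{e:Mn}). It belongs to the space $D_\uparrow[0,1]$ of non-decreasing c\`adl\`ag functions. There $M_1$ convergence amounts to pointwise convergence on a dense set containing $0$ and $1$ (Whitt~\cite{Wh02}, Corollary 12.5.1). The following standard fact (cf.~\cite{OTV90}) shows that there is no loss in assuming
\begin{equation}\label{e:RV}
(a_n)\ \text{is regularly varying with index }1/\alpha\text{ for some }\alpha\in(0,\infty).
\end{equation}

\begin{lem}\label{l:lamperti}
Let $a_n\to\infty$, and let $M_n^X\dto M$ in $(D_\uparrow[0,1],M_1)$ with $\Pr(M(1)>0)>0$. Then $(\ref{e:RV})$ holds, all finite-dimensional distributions converge, and $M(\rho\,\cdot\,)\eind\rho^{1/\alpha}M(\,\cdot\,)$ for $\rho\in(0,1]$. Conversely, under $(\ref{e:RV})$, convergence of the finite-dimensional distributions implies $M_1$ convergence.
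\end{lem}

\begin{proof}
We have $M(0)=0$. For $t\in(0,1)$ outside a countable set, $M_n^X(t_n)\dto M(t)$ whenever $t_n\to t$. By stationarity and a union bound, $M(t)$ is not a.s.~zero. Since $M_n^X(m/n)=(a_m/a_n)M_m^X(1)$, the ratio $a_m/a_n$ has a positive limit as $m/n\to t$. By Theorem 1.4.1 in \cite{BGT}, $(a_n)$ is regularly varying with some index $H$, and the same identity shows that $M$ is $H$-self-similar. As $M(0+)=0$, we get $H>0$. A monotone self-similar process has no fixed jumps, so all finite-dimensional distributions converge. For the converse, the limit is again self-similar, so it is continuous in probability and vanishes at $0+$. Apply Skorohod's representation theorem to the values at rational times.
\end{proof}

We call $X$ \emph{tight} if the sequence $(M_n^X(1))_n$ is tight. We write $X\approx Y$ if
$$\E F\big(M_n^X(I_1),\ldots,M_n^X(I_d)\big)-\E F\big(M_n^Y(I_1),\ldots,M_n^Y(I_d)\big)\to0$$
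for all intervals $I_1,\ldots,I_d$ and all bounded Lipschitz $F$. To prove this one may use a different coupling for each $n$. We abbreviate ``with probability tending to one'' to ``whp''. By Markov's inequality, identically distributed random variables $R_i$ with $\E e^{2|R_1|}<\infty$ satisfy
\begin{equation}\label{e:log}
\max_{1\le i\le n}|R_i|\le\log n\qquad\text{whp}.
\end{equation}

\emph{Linear processes}. A linear process is a sequence (\ref{e:lin}) in which the $Z_i$ are i.i.d.~copies of a non-degenerate random variable $Z$, the sequence $C$ is independent of them, and the series converges a.s. We put $C_j=0$ for $j<0$.

Condition on $C=c$. The three series theorem, applied also to the symmetrized series, gives $\sum_jc_j^2<\infty$ and $\sum_j\Pr(|c_jZ|>1)<\infty$. It also shows that $\sum_jc_jZ_{-j}1_{\{|c_jZ_{-j}|\le1\}}$ has all exponential moments. Hence (\ref{e:log}) yields
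\begin{equation}\label{e:count}
\parbox{0.82\textwidth}{whp each $X_i$, $1\le i\le n$, has at most $\log n$ terms of modulus greater than $1$, and the sum of its other terms has modulus at most $\log n$.}
\end{equation}
Following \cite{Kr20}, let
$$C_+=\max_jC_j^+,\qquad C_-=\max_jC_j^-,\qquad W_k=C_+Z_k^++C_-Z_k^-=\max_j(C_jZ_k)^+,$$
and let $j_0$ be the least index such that both $C_+$ and $C_-$ are attained among $j\le j_0$. For fixed coefficients $c$ and $y\ge1$, call $k$ \emph{big} if $\max_{1\le i\le n}c_{i-k}Z_k>y$, and put
$$\pi_k=\Pr(k\text{ is big}),\qquad \mu_n(y)=\sum_{k\in\mathbb Z}\pi_k<\infty,\qquad \delta(y)=\sup_j\Pr(X_0-c_jZ_{-j}<-y/2).$$
Then $\mu_n(y)$ is subadditive in $n$, and $\delta(y)\to0$ as $y\to\infty$. Moreover
\begin{equation}\label{e:pik}
\pi_k\le\Pr(W_0>y),\quad\text{with equality for }1\le k\le n-j_0.
\end{equation}

\begin{lem}\label{l:big}
Let the coefficients be deterministic. If $\Pr(\max_{1\le i\le n}X_i\le y/2)\ge1/2$ and $\delta(y)\le1/8$, then $\mu_n(y)\le16$.
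\end{lem}

\begin{proof}
The number $N$ of big indices has mean $\mu=\mu_n(y)$ and variance at most $\mu$. For a big $k$ let $i(k)$ be the first $i\in[1,n]$ with $c_{i-k}Z_k>y$. Let $N'$ count the big $k$ with $X_{i(k)}-c_{i(k)-k}Z_k<-y/2$. Conditioning on $Z_k$ gives $\E N'\le\delta(y)\mu$. If $\max_{1\le i\le n}X_i\le y/2$, then $N=N'$. Hence, for $\mu>0$,
$$1/2\le\Pr(N\le\mu/2)+\Pr(N'\ge\mu/2)\le4/\mu+1/4,$$
which gives $\mu\le16$.
\end{proof}

\emph{Infinitely divisible sequences}. Consider the non-zero sequences $f\colon\mathbb Z\to\mathbb R$ whose non-zero values have modulus greater than $1$. Let $Q$ be a random measure on this space which is a.s.~shift invariant and satisfies
$$\lambda(Q):=Q(f(0)\ne0)<\infty.$$
Given $Q$, let $(f_k)$ be a Poisson process with intensity $Q$. We call
$$Y_i=\sum_kf_k(i),\qquad i\in\mathbb Z,$$
a \emph{Cox sequence}, and a \emph{Poisson sequence} if $Q$ is deterministic. It is \emph{non-negative} if all $f_k$ are. By (\ref{e:log}), whp each $Y_i$, $1\le i\le n$, has at most $\log n$ non-zero terms.

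A Poisson sequence is stationary and infinitely divisible. Conversely, by the L\'evy--It\^o representation (Maruyama~\cite{Ma70}; see also \cite{KS16}), every stationary infinitely divisible sequence has the law of $Y+R$, where $Y$ is a Poisson sequence. The stationary sequence $R$ collects the drift, the Gaussian part and the compensated jumps of modulus at most $1$, so (\ref{e:log}) applies to it. Under (\ref{e:RV}), therefore, $Y+R\approx Y$. By conditioning, mixtures of stationary infinitely divisible sequences have the same limits as Cox sequences.

Put $Y_i^{\rm pos}=\sum_kf_k(i)^+$, and for non-negative $Y$ put $Y_i^{\le y}=\sum_kf_k(i)1_{\{f_k(i)\le y\}}$. Part (b) below is a form of the inequality of Hoffmann-J{\o}rgensen~\cite{HJ74}.

\begin{lem}\label{l:poisson}
Let $Y$ be a Poisson sequence and let $J\subset\mathbb Z$ be finite and non-empty.
\begin{itemize}
\item[(a)] For $x>0$,
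$$\Pr\big(\max_JY\le\max_JY^{\rm pos}-x\big)\le\int\min\{1,f(0)^-/x\}\,Q(df).$$
Consequently $Y\approx Y^{\rm pos}$ for every Cox sequence.
\item[(b)] If $Y$ is non-negative, $y>0$ and $r\in\mathbb N$, then
$$\Pr\big(\max_JY^{\le y}>2ry\big)\le\Pr\big(\max_JY>y\big)^r.$$
\end{itemize}
\end{lem}

\begin{proof}
(a) Let $\tau$ be the first maximizer of $Y^{\rm pos}$ in $J$. Deleting a point $f_k$ with $f_k(\tau)<0$ leaves $Y_\tau^{\rm pos}$ unchanged and increases no other value, so it does not change $\tau$. The Mecke equation (Theorem 4.1 in \cite{LP18}) therefore gives
$$\E\sum_k\min\{1,f_k(\tau)^-/x\}\le\E\int\min\{1,f(\tau)^-/x\}\,Q(df).$$
By shift invariance we may replace $\tau$ by $0$ on the right. The sum on the left is at least $1$ on the event in question. The bound tends to $0$ as $x\to\infty$, so the last claim follows by conditioning on $Q$.

(b) Give the points independent uniform arrival times in $[0,1]$. Then $(Y_i^{\le y})_{i\in J}$ is the value at time $1$ of a L\'evy process whose jumps have maximum norm at most $y$. Restart the process whenever the norm of its increment exceeds $y$. Each completed increment has norm at most $2y$, so the event on the left requires $r$ restarts by time $1$. The waiting times are i.i.d., and each is at most $1$ with probability at most $\Pr(\max_JY>y)$.
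\end{proof}

\section{Functional limit theorems}\label{S:FLT}

\emph{Normalizations of order at most $\sqrt n$}. Let
$$\cN=\{n:\ a_m/\sqrt m\le2a_n/\sqrt n\ \text{ for all }m\ge n\}.$$
This set is infinite if $a_n=O(\sqrt n)$. It contains all large $n$ if (\ref{e:RV}) holds with $\alpha>2$ (Theorem 1.5.3 in \cite{BGT}). Put
$$Z^*=Z^+1_{\{\Pr(C_+>0)>0\}}+Z^-1_{\{\Pr(C_->0)>0\}},$$
so that $C_jZ\le|C_j|Z^*$ a.s. The first theorem rests on two propositions.

\begin{prop}\label{p:jump}
Let $X$ be a linear process, and assume $(\ref{e:RV})$ and $a_n=O(\sqrt n)$. If $X$ is tight, there is a constant $K$ such that
\begin{equation}\label{e:tail}
\Pr(Z^*>Ka_n)\le K/n\qquad\text{for all }n.
\end{equation}
If $(\ref{e:tail})$ holds, then $M_n^X(I)-M_n^W(I)\pto0$ along $\cN$, for every interval $I$.
\end{prop}

\begin{proof}
Suppose that $\Pr(C_+>\epsilon)=4\eta>0$, and choose $K$ with $\Pr(M_n^X(1)>K)\le\eta$ for all $n$. With probability at least $1-2\eta$ we have $\Pr(M_n^X(1)\le K\mid C)\ge1/2$. For large $n$, with probability at least $1-\eta$ we have $\delta(2Ka_n)\le1/8$ and $j_0\le n/2$. Some realization of $C$ has all these properties and satisfies $C_+>\epsilon$. For it, Lemma~\ref{l:big} and (\ref{e:pik}) give $(n/2)\Pr(\epsilon Z>2Ka_n)\le16$. The left tail is handled in the same way, and (\ref{e:tail}) follows after enlarging $K$.

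Now assume (\ref{e:tail}). Together with (\ref{e:RV}) it gives
\begin{equation}\label{e:tail1}
\limsup_{n\to\infty}n\Pr(Z^*>xa_n)\le K^{1+\alpha}x^{-\alpha},\qquad x>0.
\end{equation}
If $n\in\cN$ and $x\ge2K$, then $m=\floor{nx^2/(4K^2)}$ satisfies $Ka_m\le xa_n$. Hence
\begin{equation}\label{e:tail2}
n\Pr(Z^*>xa_n)\le8K^3x^{-2},\qquad n\in\cN,\ x\ge2K.
\end{equation}

Condition on $C=c\ne0$ and let $n\to\infty$ in $\cN$. Put $m=\ceil{n^{4/5}}$ and $y=Ka_m\max_j|c_j|$, so that $y\log n=o(a_n)$. For all $z\ge Ka_m$ we have
$$\Pr(Z^*>z)\le 8K^3a_n^2/(mz^2).$$
This follows from (\ref{e:tail}) if $z\le2Ka_n$ and from (\ref{e:tail2}) otherwise. Since $\sum_jc_j^2<\infty$ and $\alpha\ge2$,
$$\sum_j\Pr(c_jZ>y)=O\Big(\frac{a_n^2}{ma_m^2}\Big)\le n^{-3/5+o(1)}.$$
So whp no $X_i$ with $1\le i\le n$ has two terms exceeding $y$. By (\ref{e:count}), whp
$$X_i\le\sup_j(c_jZ_{i-j})^++(y+1)\log n,\qquad 1\le i\le n.$$
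Fix $\epsilon>0$. For large $q$, (\ref{e:tail2}) gives
$$\Pr(c_jZ_{i-j}>\epsilon a_n\text{ for some }j>q,\ 1\le i\le n)\le8K^3\epsilon^{-2}\sum_{j>q}c_j^2.$$
A term with $j\le q$ and $i\in nI$ is at most $W_{i-j}$, and at most $q$ of the indices $i-j$ lie outside $nI$. Letting $q\to\infty$ after $n$, we obtain $(M_n^X(I)-M_n^W(I))^+\pto0$.

For the lower bound, if $W_k>0$ let $j(k)\le j_0$ be the first lag with $c_{j(k)}Z_k=W_k$. By (\ref{e:tail1}),
\begin{multline*}
\Pr\big(W_k>\epsilon a_n\text{ and }X_{k+j(k)}<W_k-\epsilon a_n\text{ for some }1\le k\le n\big)\\
\le n\Pr(W_0>\epsilon a_n)\,\delta(2\epsilon a_n)\to0.
\end{multline*}
The last $j_0$ indices of $nI$ are negligible, and $M_n^X(I)\ge-\epsilon$ whp. Hence $M_n^X(I)\ge M_n^W(I)-2\epsilon$ whp.
\end{proof}

Proposition~\ref{p:jump} shows that a limit is a mixture of extremal processes. Self-similarity of the mixture does not force its components to be Fr\'echet (see Remark~\ref{r:examples}). The next result exploits the fact that the components depend on only two random parameters.

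\begin{prop}\label{p:two}
Let $g_1,g_2\colon\mathbb R\to[0,\infty)$ be bounded and right-continuous. For $b\in[0,\infty)^2$ put
$$h_b(u)=b_1g_1(u-\log b_1)+b_2g_2(u-\log b_2),\qquad u\in\mathbb R,$$
where a term with $b_i=0$ is zero. If $B$ is a random vector such that the process $h=h_B$ is strictly stationary, then a.s.~$h$ is a constant function.
\end{prop}

\begin{proof}
Convolution with the standard normal density preserves stationarity and the form of $h_b$. It fixes constants and is injective on bounded right-continuous functions. So we may assume that $g_1$ and $g_2$ extend to entire functions which are bounded on horizontal strips. Then $b\mapsto h_b$ is continuous in the uniform norm, and $\mathcal H=\{h_b\}$ is $\sigma$-compact in $C(\mathbb R)$. By stationarity,
\begin{equation}\label{e:inH}
h(\,\cdot+s)\in\mathcal H\quad\text{a.s., for each }s.
\end{equation}
For a bounded continuous $g$, let $\av g$ be the limit of $N^{-1}\int_0^Ng$ along a fixed free ultrafilter on $\mathbb N$. This functional is linear, positive and shift invariant. If $\zeta\ge0$ is a stationary process with bounded continuous paths, Birkhoff's theorem applied to $\zeta\wedge1$ shows that
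\begin{equation}\label{e:birk}
\zeta\equiv0\quad\text{a.s.~on the event }\{\av\zeta=0\}.
\end{equation}
Put $m_i=\av{g_i}$, so that $\av{h_b}=m_1b_1+m_2b_2$.

Suppose first that one $m_i$ vanishes, say $m_2=0$. If $h(\,\cdot+s)=h_b$, then $m_1b_1=m_1B_1$, so $m_1=0$ or $b_1=B_1$. In either case $h(\,\cdot+s)-h$ is a difference of two non-negative functions with average zero. Thus $\av{|h(\,\cdot+s)-h|}=0$. By (\ref{e:inH}) and (\ref{e:birk}), a.s.~$h(\,\cdot+s)=h$ for all rational $s$, and $h$ is constant.

Suppose now that $m_1,m_2>0$. Put $v_i=\av{(g_i')^2}$ and $r(s)=\av{g_1'(\,\cdot-s)g_2'}$. The function $r$ is bounded, and it is real analytic because the Taylor series of $g_1'(u-s)$ in $s$ converges uniformly in $u$. It is also the derivative of the bounded function $-\av{g_1(\,\cdot-s)g_2'}$. For $b_1,b_2>0$,
$$\frac{\av{(h_b')^2}}{\av{h_b}^2}=F\Big(\frac{b_1}{b_2}\Big),\qquad F(x)=\frac{v_1x^2+2x\,r(\log x)+v_2}{(m_1x+m_2)^2}.$$

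If $F$ equals a constant $\kappa$, letting $x\to\infty$ and $x\to0$ gives $v_i=\kappa m_i^2$, and then $r\equiv\kappa m_1m_2$. Since $r$ has a bounded primitive, $\kappa=0$. Hence $\av{(h')^2}=0$, and $h$ is a.s.~constant by (\ref{e:birk}).

Otherwise the analytic function $F$ has countable level sets. Then the pair $(\av{h_b},\av{(h_b')^2})$ takes each value for at most countably many $b\in[0,\infty)^2$. All translates of $h$ have the same value of this pair. By (\ref{e:inH}) and Fubini's theorem, a.s.~there is a countable set of functions which contains $h(\,\cdot+s)$ for almost every $s$. So the continuous function $h$ has uncountably many periods, and it is constant.
\end{proof}

Define the random tail functions
$$T_n(x)=n\Pr(C_+Z^++C_-Z^->xa_n\mid C),\qquad x>0.$$

\begin{thm}\label{t:rigid}
Let $X$ be a linear process and let $a_n\to\infty$.
\begin{itemize}
\item[(a)] Suppose that $a_n=O(\sqrt n)$ and that $M_n^X\dto M$ in $(D_\uparrow[0,1],M_1)$ with $\Pr(M(1)>0)>0$. Then $(\ref{e:RV})$ holds with some $\alpha\ge2$, and $M\eind\Theta^{1/\alpha}V_\alpha$ as in $(\ref{e:mix})$.
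\item[(b)] Suppose that $(\ref{e:RV})$ holds with $\alpha>2$. Then $M_n^X\dto\Theta^{1/\alpha}V_\alpha$ in $(D_\uparrow[0,1],M_1)$ if and only if
\begin{equation}\label{e:crit}
T_n(1)\dto\Theta\qquad\text{and}\qquad T_n(x)-x^{-\alpha}T_n(1)\pto0\quad\text{for all }x>0.
\end{equation}
If this holds and $\Pr(\Theta>0)>0$, there are constants $c',c''\ge0$ such that the tail of $c'Z^++c''Z^-$ is regularly varying with index $-\alpha$.
\end{itemize}
\end{thm}

\begin{proof}
(a) Lemma~\ref{l:lamperti} gives (\ref{e:RV}), and $\alpha\ge2$ since $a_n=O(\sqrt n)$. By (\ref{e:tail1}) and Helly's theorem, every increasing sequence in $\cN$ has a subsequence along which
$$n\Pr(\pm Z>xa_n)\to\nu_\pm(x)$$
at continuity points, for each sign with $\Pr(C_\pm>0)>0$. For a sign with $C_\pm=0$ a.s., put $\nu_\pm=0$. The functions $\nu_\pm$ are non-increasing and right-continuous, and $x^\alpha\nu_\pm(x)$ is bounded. For all $x$ outside a countable set,
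$$T_n(x)\to\Lambda(x):=\nu_+(x/C_+)+\nu_-(x/C_-)\qquad\text{a.s.},$$
where $\nu_\pm(\infty)=0$. Given $C$, the $W_k$ are i.i.d. Proposition~\ref{p:jump} and right-continuity therefore yield
\begin{equation}\label{e:fdd}
\Pr(M(t_1)\le x_1,\ldots,M(t_d)\le x_d)=\E\exp\Big\{-\sum_{i=1}^d(t_i-t_{i-1})\Lambda(x_i)\Big\}
\end{equation}
for $0=t_0<\cdots<t_d\le1$ and $0<x_1\le\cdots\le x_d$.

By self-similarity, the left side does not change when $(t_i,x_i)$ is replaced by $(\rho t_i,\rho^{1/\alpha}x_i)$ with $\rho\le1$. So the Laplace transforms of $(\rho\Lambda(\rho^{1/\alpha}x_i))_i$ and $(\Lambda(x_i))_i$ agree on an open set, and these vectors have the same law. In other words, $h(u)=e^u\Lambda(e^{u/\alpha})$ is strictly stationary. It has the form required in Proposition~\ref{p:two}, with
$$B=(C_+^\alpha,C_-^\alpha),\qquad g_1(u)=e^u\nu_+(e^{u/\alpha}),\qquad g_2(u)=e^u\nu_-(e^{u/\alpha}).$$
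Hence $\Lambda(x)=\Theta x^{-\alpha}$ with $\Theta=\Lambda(1)$, and (\ref{e:fdd}) proves (a).

(b) Now $\cN$ contains all large $n$. Suppose that $M_n^X\dto\Theta^{1/\alpha}V_\alpha$. By the argument above and monotonicity in $x$, every subsequence has a further subsequence along which $T_n(x)\to\Lambda(1)x^{-\alpha}$ a.s.~for all $x$. By (\ref{e:fdd}), $\Lambda(1)\eind\Theta$. This proves (\ref{e:crit}).

Conversely, (\ref{e:crit}) gives convergence of the finite-dimensional distributions of $M_n^W$ to those of $\Theta^{1/\alpha}V_\alpha$. It also implies (\ref{e:tail}), because $T_n(1)\ge n\Pr(\pm\epsilon Z>a_n)$ on $\{C_\pm>\epsilon\}$. Apply Proposition~\ref{p:jump} and Lemma~\ref{l:lamperti}.

For the last claim, let $(c',c'')$ be a point of the support of $(C_+,C_-)$ with positive coordinates, if there is one. Otherwise the support lies on the axes. In that case take $c'>0$ with $(c',0)$ in the support, or $c'=0$ if there is no such point, and choose $c''$ likewise. For any subsequential limit $(\nu_+,\nu_-)$, the set of $b$ with $h_b$ constant is closed, since $b\mapsto h_b$ is continuous in $L^1_{\rm loc}$. So it contains the support of $B$, and in both cases
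$$\nu_+(x/c')+\nu_-(x/c'')=\theta x^{-\alpha}$$
for some $\theta$. Here $\theta>0$, since otherwise $\nu_+=\nu_-=0$ and $\Theta=0$ a.s. Thus $U=c'Z^++c''Z^-$ satisfies $\Pr(U>xa_n)/\Pr(U>a_n)\to x^{-\alpha}$. As $a_{n+1}/a_n\to1$, its tail is regularly varying.
\end{proof}

\begin{rem}
If $\E Z^2<\infty$, then $X_0$ has finite variance given $C$, so $\max_{1\le i\le n}|X_i|/\sqrt n\pto0$. A non-zero limit then forces $a_n=o(\sqrt n)$, and part (a) applies. For regularly varying innovations with $n\Pr(|Z|>a_n)\to1$ and tail balance parameters $p$ and $1-p$, condition (\ref{e:crit}) holds with $\Theta=pC_+^\alpha+(1-p)C_-^\alpha$. So the theorem of \cite{Kr20} needs no moment conditions when $\alpha>2$. This direction is close to the tail estimates of Mikosch and Samorodnitsky~\cite{MS00}; the new content of (b) is necessity.
\end{rem}

\emph{Larger normalizations}. From now on we assume (\ref{e:RV}). Passing to an asymptotically equivalent sequence, we also assume that $(a_n)$ is non-decreasing and $a_1\ge2$. The first step shows that a linear process has no limits beyond those of Cox sequences.

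\begin{prop}\label{p:tocox}
For every tight linear process $X$ there is a non-negative Cox sequence $Y$ with $X\approx Y$. If the coefficients are deterministic, $Y$ is a Poisson sequence.
\end{prop}

\begin{proof}
Let $\Pi_k$, $k\in\mathbb Z$, be independent Poisson processes on $\mathbb R$, independent of $C$, whose intensity is the law of $Z$. Define the Cox sequence
$$Y_i=\sum_k\sum_{z\in\Pi_k}C_{i-k}z\,1_{\{C_{i-k}z>1\}}.$$
Put $m=\ceil{n^{3/4}}$ and $y=a_m\log n$, so that $y\log n=o(a_n)$. By tightness, $\Pr(\max_{1\le i\le m}X_i>y/2\mid C)\pto0$. Lemma~\ref{l:big} gives $\mu_m(y)\le16$ whp, and hence $\mu_n(y)\le32n^{1/4}$ whp. By (\ref{e:pik}),
$$\sum_k\pi_k^2\le\frac{\mu_n(y)^2}{n-j_0}\pto0.$$
It suffices to argue along subsequences on which this convergence is almost sure. So we may fix $C=c$ and assume that $\sum_k\pi_k^2\to0$.

Let
$$S_i=\sum_{k\text{ big}}c_{i-k}Z_k1_{\{c_{i-k}Z_k>1\}},\qquad G_i=\sum_k|c_{i-k}Z_k|1_{\{c_{i-k}Z_k<-1\}}.$$
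By (\ref{e:count}), whp $|X_i-(S_i-G_i)|\le(y+1)\log n$ for $1\le i\le n$. Let $S_i'$ be the part of $Y_i$ that comes from points $z\in\Pi_k$ with $\max_{1\le i\le n}c_{i-k}z>y$. Then whp $|Y_i-S_i'|\le y\log n$ for $1\le i\le n$. The Bernoulli and Poisson laws with mean $\pi_k$ are within total variation distance $\pi_k^2$, so we can couple $S=S'$ whp.

It remains to show that $G_\tau/a_n\pto0$, where $\tau$ is the first maximizer of $S$ in $nI$. Let $\tau_k$ be the first maximizer after the terms containing $Z_k$ are removed from $S$. It is independent of $Z_k$. It equals $\tau$ if $c_{\tau-k}Z_k<0$, and also if $k$ is not big. For $x>0$ put
$$\phi(j)=\E\big[\min\{1,|c_jZ|/x\}1_{\{c_jZ<-1\}}\big].$$
Once all $\pi_k\le1/2$, we get
\begin{align*}
\Pr(G_\tau\ge x)&\le\sum_k\E\phi(\tau_k-k)\le2\sum_k\E\big[\phi(\tau_k-k)1_{\{k\text{ not big}\}}\big]\\
&\le2\sum_k\E\phi(\tau-k)=2\sum_j\phi(j).
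\end{align*}
The last sum does not depend on $n$, and tends to $0$ as $x\to\infty$ by dominated convergence.
\end{proof}

For the opposite direction we first cut a Cox sequence into bounded pieces.

\begin{prop}\label{p:split}
For every tight Cox sequence $Y$ there is a Cox sequence $Y'\approx Y$ with intensity $\sum_{m\ge1}Q_m$, where each $Q_m$ is shift invariant and lives on sequences with values in $\{0,1,\ldots,\beta_m\}$. The integers $\beta_m$ are deterministic and increasing. If $Y$ is a Poisson sequence, the $Q_m$ are deterministic.
\end{prop}

\begin{proof}
By Lemma~\ref{l:poisson}(a) we may assume that $Y$ is non-negative. Let $Q$ be its intensity and put $\mu_n(y)=Q(\max_{1\le i\le n}f(i)>y)$. Since $\Pr(\max_{1\le i\le n}Y_i\le y\mid Q)\le e^{-\mu_n(y)}$, tightness gives
\begin{equation}\label{e:large}
\mu_n(a_n/\epsilon)\pto0\quad\text{as }\epsilon\to0,\text{ uniformly in }n.
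\end{equation}
Given $\eta>0$, choose $K\ge1$ with $\Pr(M_m^Y(1)>K)\le\eta$ for all $m$. For $\epsilon\in(0,1)$ let $m=\floor{n(\epsilon/(2K))^\alpha}$, so that $Ka_m\le\epsilon a_n$ for large $n$. With probability at least $1-2\eta$ we have $\Pr(M_m^Y(1)>K\mid Q)\le1/2$. On this event, covering $[1,n]$ by intervals of length $m$ and using Lemma~\ref{l:poisson}(b), we obtain
$$\mu_n(\epsilon a_n)\le\ceil{n/m},\qquad \Pr\Big(\max_{1\le i\le n}Y_i^{\le\epsilon a_n}>2r\epsilon a_n\,\Big|\,Q\Big)\le\ceil{n/m}2^{-r}.$$
Hence $(\mu_n(\epsilon a_n))_n$ is tight for each $\epsilon$. Taking $r=\floor{\epsilon^{-1/2}}$ also gives
\begin{equation}\label{e:small}
\lim_{\epsilon\to0}\limsup_{n\to\infty}\Pr\Big(\max_{1\le i\le n}Y_i^{\le\epsilon a_n}>2\sqrt\epsilon\,a_n\Big)=0.
\end{equation}

For fixed $n$, $\mu_n(y)\to0$ a.s.~as $y\to\infty$. So we can choose $y_0=2$ and $y_{m+1}\ge y_m^2$ such that
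\begin{equation}\label{e:levels}
\Pr(\mu_n(y_{m+1})>2^{-m})\le2^{-m}\qquad\text{whenever }a_n\le y_m.
\end{equation}
Let $L=0$ on $[0,y_0]$, let $L(y_m)=m$, and interpolate linearly in $\log y$. Then $L(\sqrt y)\ge L(y)-1$, and $L(\rho y)-L(y)\to0$ as $y\to\infty$ for each $\rho>0$.

Given $Q$, let $(f_k,s_k)$ be a Poisson process with intensity $Q(df)\,ds$, $s>0$. Put
$$f^s(i)=\ceil{f(i)}\,1_{\{s<L(f(i))\le s+1\}},\qquad Y_i'=\sum_kf_k^{s_k}(i).$$
Let $Q_m$ be the intensity of the non-zero $f_k^{s_k}$ with $s_k\in(m-1,m]$, and let $\beta_m=\ceil{y_{m+1}}$. Each value $f(i)$ is retained for a set of $s$ of measure at most $1$. Thus $\sum_m\lambda(Q_m)\le\lambda(Q)$, and $Y'$ is a Cox sequence of the required form.

Let $n$ be large and put $\ell=L(a_n)$. The sums of the untruncated $f_k$ with $s_k\in[\ell-1,\ell)$ and with $s_k\in[\ell-2,\ell-1)$ are two copies $Y^{(1)}$ and $Y^{(2)}$ of $Y$. We compare $Y'$ with $Y^{(1)}$ on $[1,n]$. The rounding changes $Y'$ by at most $\log n$ whp, and we ignore it. We sort the terms $f_k(i)$ by size.

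\begin{itemize}
\item[(i)] $f_k(i)\le\epsilon a_n$. In $Y'$, the terms not exceeding $\sqrt{a_n}$ contribute at most $\sqrt{a_n}\log n$ whp. For the others $L(f_k(i))\in[\ell-1,\ell]$, so they occur in $Y'$ only if $s_k\in[\ell-2,\ell)$. Thus (\ref{e:small}), applied to $Y^{(1)}$ and $Y^{(2)}$, controls this range in both $Y'$ and $Y^{(1)}$.
\item[(ii)] $\epsilon a_n<f_k(i)\le a_n/\epsilon$. Such a term occurs in just one of $Y'$ and $Y^{(1)}$ only if $s_k$ is within $o(1)$ of $\ell-1$ or $\ell$. Given $Q$, the mean number of points with such a term is at most $o(1)\mu_n(\epsilon a_n)\pto0$.
\item[(iii)] $f_k(i)>a_n/\epsilon$. If such a term occurs in either sequence, then $s_k\ge\ell-1$. If moreover $s_k\in[m+1,m+2)$ for an integer $m\ge\ell$, then $f_k(i)>y_{m+1}$. Given $Q$, the mean number of points with such a term is therefore at most
$$3\mu_n(a_n/\epsilon)+\sum_{m\ge\ell}\mu_n(y_{m+1}).$$
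The first summand is controlled by (\ref{e:large}). The second tends to $0$ in probability by (\ref{e:levels}).
\end{itemize}
Letting $n\to\infty$ and then $\epsilon\to0$, we get $\max_{1\le i\le n}|Y_i'-Y_i^{(1)}|/a_n\pto0$.
\end{proof}

Each bounded piece can be imitated by a finite filter applied to sparse noise. This is a quantitative version of the idea in \cite{BB97}. A \emph{word} is a finite sequence, extended by zeros, and $|g|$ denotes its number of non-zero entries.

\begin{lem}\label{l:word}
Let $Y$ and $\widetilde Y$ be independent Poisson sequences whose common intensity $Q$ lives on sequences with values in $\{0,\ldots,\beta\}$, and put $\lambda=\lambda(Q)$. Let $R\ge N\ge1$ be integers and let $0<p\le1/2$. Let $(\sigma_k)$ be i.i.d., taking the values $1,-1,0$ with probabilities $p,p,1-2p$. There is a word $g$ with entries in $\{0,\ldots,\beta\}$, ending with $N$ zeros and depending measurably on $Q$, such that $p|g|\le\lambda$ and the laws of
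$$\Big(\sum_jg(j)\sigma_{i-j}\Big)_{1\le i\le N}\qquad\text{and}\qquad(Y_i-\widetilde Y_i)_{1\le i\le N}$$
are within total variation distance $\lambda(6N^2/R+4pN)+4pR(\beta+1)^R$.
\end{lem}

\begin{proof}
For a non-zero word $w$ of length $R$ put $q_R(w)=Q((f(1),\ldots,f(R))=w)$, and define $q_N$ likewise. In a fixed order, write down $\floor{q_R(w)/(Rp)}$ copies of each $w$, each followed by $N$ zeros, and append $N$ further zeros. This is $g$. We have $p|g|\le R^{-1}\sum_wq_R(w)|w|=\lambda$.

Let $v_k=(g(1-k),\ldots,g(N-k))$, and put $\tilde q(v)=p\,\#\{k:v_k=v\}$ for $v\ne0$. We compare $\tilde q$ with $q_N$. Each copy of a word $w$ meets fewer than $2R$ of the windows $v_k$, and no window meets two copies. So removing the integer parts changes $\tilde q$ by at most $2pR(\beta+1)^R$ in $\ell^1$. After this change, the windows lying inside a copy contribute $(R-N+1)R^{-1}q_N$, by shift invariance. The total mass of $q_N$ is at most $N\lambda$. The remaining $2(N-1)$ window positions contribute mass at most $N\lambda/R$ each. Hence
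$$\|\tilde q-q_N\|_1\le3N^2\lambda/R+2pR(\beta+1)^R.$$

The first vector in the lemma is $\sum_k\sigma_kv_k$, and at most $N\lambda/p$ of the $v_k$ are non-zero. Replacing $\sigma_k$ by a difference of two independent Poisson variables with mean $p$ costs at most $4p^2$ in total variation. The result is a difference of two independent compound Poisson vectors with L\'evy measure $\tilde q$. Replacing $\tilde q$ by $q_N$ costs at most $2\|\tilde q-q_N\|_1$ and gives the second vector.
\end{proof}

Let $\mathcal I$ be any collection of intervals $(s,t]\subseteq(0,1]$ that contains $(0,1]$. A family $\cM=(\cM(I))_{I\in\mathcal I}$ of finite random variables is the \emph{extremal limit} of $X$ if $(M_n^X(I))_{I\in\mathcal I}$ converges to it in finite-dimensional distributions. For the intervals $(0,t]$ this is $M_1$ convergence of the partial maxima, by Lemma~\ref{l:lamperti}. The collection of all intervals is the setting of random sup measures~\cite{OTV90}.

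\begin{thm}\label{t:univ}
Assume $(\ref{e:RV})$ and $\sup_na_n/\sqrt n=\infty$. There is a symmetric law $\gamma$, depending only on $(a_n)$ and having finite moments of every order below $2$, such that the following are equivalent for every $\cM$:
\begin{itemize}
\item[(i)] $\cM$ is the extremal limit of a linear process;
\item[(ii)] $\cM$ is the extremal limit of a Cox sequence;
\item[(iii)] $\cM$ is the extremal limit of a linear process with non-negative coefficients and innovation law $\gamma$.
\end{itemize}
The equivalence also holds with deterministic coefficients in {\rm(i)} and {\rm(iii)}, and a stationary infinitely divisible sequence in {\rm(ii)}.
\end{thm}

\begin{proof}
Clearly (iii) implies (i), and (i) implies (ii) by Proposition~\ref{p:tocox}. We show that (ii) implies (iii). In the deterministic version we may start from a Poisson sequence, as explained in Section~\ref{S:Pre}.

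\emph{Step 1: the innovations.} Put $z_0=1$. For $l=1,2,\ldots$ define successively
$$J_l=1+\sum_{1\le r<l}\frac1{p_r},\qquad\kappa_l=2^l\,l\,z_{l-1},\qquad p_l=\frac1{2^{l+1}J_ln_l},\qquad z_l=\frac{\kappa_l}{\sqrt{p_l}},$$
where the integer $n_l\ge l$ is chosen so that
\begin{equation}\label{e:choice}
J_lz_l\le2^{-l}a_{n_l}\qquad\text{and}\qquad\kappa_l^2\le2^{-l}\log z_l.
\end{equation}
This is possible because $z_l/\sqrt{n_l}$ does not depend on $n_l$, while $a_n/\sqrt n$ is unbounded. Let $\gamma$ give mass $p_l$ to each of $\pm z_l$, $l\ge1$, and the remaining mass to $0$. By (\ref{e:choice}), $\sum_lp_lz_l^2/\log z_l\le1$. So all moments of order below $2$ are finite.

\emph{Step 2: the coefficients.} Let $Y$ be a Cox sequence with extremal limit $\cM$. It is tight, so we may assume that its intensity is $\sum_mQ_m$ as in Proposition~\ref{p:split}. Put $\lambda_m=\lambda(Q_m)$, so that $\sum_m\lambda_m<\infty$ a.s. Let $N_m=\ceil{e^{\beta_m}}$. Choose $R_m$, and then an index $l_m\ge\beta_m$ larger than the preceding ones, so that the bound of Lemma~\ref{l:word} for
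$$(Q,\beta,N,R,p)=(Q_m,\beta_m,N_m,R_m,p_{l_m})$$
is at most $2^{-m}$ whenever $\lambda_m\le1$. These choices are deterministic.

Let $g_m$ be the word given by the lemma. For the finitely many $m$ with $\lambda_m>1$, replace it by $N_m$ zeros. Define $(C_j)_{j\ge0}$ as the concatenation of the blocks
$$g_1/z_{l_1},\quad g_2/z_{l_2},\quad\ldots$$
and take i.i.d.~innovations with law $\gamma$, independent of $(Q_m)$. Block $m$ has at most $1/p_{l_m}$ non-zero coefficients, each at most $l_m/z_{l_m}\le1$. The coefficients are deterministic if the $Q_m$ are. From now on we condition on $(Q_m)$.

\emph{Step 3: only matching innovations matter.} For $j$ in block $m$ write $l(j)=l_m$. Decompose
$$X_i=X_i^<+X_i^=+X_i^>$$
according to whether $|Z_{i-j}|$ is less than, equal to, or greater than $z_{l(j)}$.

The terms of $X_i^<$ are independent, symmetric and bounded by $C_jz_{l(j)-1}$, and
$$\sum_jC_j^2z_{l(j)-1}^2\le\sum_l\frac{l^2z_{l-1}^2}{p_lz_l^2}=\sum_l4^{-l}<1.$$
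So this series converges and has all exponential moments. By (\ref{e:log}), $\max_{1\le i\le n}|X_i^<|\le\log n$ whp.

In $X_i^>$, the innovations of modulus $z_l$ meet at most $J_l$ non-zero coefficients. Their contribution has modulus at most $J_lz_l$, and it is non-zero with probability at most $2p_lJ_l=2^{-l}/n_l$. In particular $X_i^>$ is a.s.~a finite sum. The indices $l$ with $n_l>n$ contribute to some $X_i^>$, $1\le i\le n$, with probability at most $\sum_{l:n_l>n}2^{-l}\to0$. For the other indices,
$$\frac1{a_n}\sum_{l:n_l\le n}J_lz_l\to0$$
by (\ref{e:choice}) and dominated convergence.

Finally, the number of non-zero terms of $X_i^=$ is a sum of independent indicators with mean at most $2\sum_m\lambda_m$. Thus the series (\ref{e:lin}) converges a.s., and
$$\max_{1\le i\le n}|X_i-X_i^=|/a_n\pto0.$$

\emph{Step 4: coupling.} Let $Y^{[m]}$ and $\widetilde Y^{[m]}$, $m\ge1$, be independent Poisson sequences with intensities $Q_m$. We may take $Y=\sum_mY^{[m]}$, and we put $\widetilde Y=\sum_m\widetilde Y^{[m]}$. Let $m(n)$ be the least $m$ with $N_m\ge n$; then $m(n)\to\infty$.

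Every block $m\ge m(n)$ ends with at least $n$ zeros. The contributions of these blocks to $(X_1^=,\ldots,X_n^=)$ therefore involve disjoint sets of innovations and are independent. Each has the law described in Lemma~\ref{l:word}, with $\sigma_k=\operatorname{sign}(Z_k)1_{\{|Z_k|=z_{l_m}\}}$. For large $n$ they can thus all be coupled to agree with $Y^{[m]}-\widetilde Y^{[m]}$ on $[1,n]$, outside an event of probability at most $\sum_{m\ge m(n)}2^{-m}$.

For $m<m(n)$ we have $\beta_m\le\log n$. Apply (\ref{e:log}) to the numbers of non-zero terms. It shows that whp these indices together contribute at most $(\log n)^2$ to each of $X_i^=$, $Y_i$ and $\widetilde Y_i$, for all $1\le i\le n$.

We conclude that $X\approx Y-\widetilde Y$. The latter is a Cox sequence with $(Y-\widetilde Y)^{\rm pos}=Y$. Lemma~\ref{l:poisson}(a) gives $X\approx Y$, which proves (iii).
\end{proof}

We next exhibit an explicit class of limits that is available for every normalization in Theorem~\ref{t:univ}. Let $\Xi$ be a random measure on the upper semicontinuous functions $\varphi\colon\mathbb R\to[0,\infty)$, $\varphi\not\equiv0$. Assume that a.s.~it is translation invariant and $\Xi(\sup_{(0,1]}\varphi>y)<\infty$ for all $y>0$. Given $\Xi$, let $(\varphi_k)$ be a Poisson process with intensity $\Xi$. For bounded intervals $I=(s,t]\subset\mathbb R$ put
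\begin{equation}\label{e:maxid}
\cM(I)=\sup_k\sup_{u\in I}\varphi_k(u),
\end{equation}
with $\sup\emptyset=0$. For deterministic $\Xi$ this is a stationary max-infinitely divisible random sup measure.

\begin{thm}\label{t:maxid}
Assume $(\ref{e:RV})$ and $\sup_na_n/\sqrt n=\infty$. If $\cM$ has the form $(\ref{e:maxid})$ and $\cM(\rho\,\cdot\,)\eind\rho^{1/\alpha}\cM(\,\cdot\,)$ for all $\rho>0$, then $\cM$ is the extremal limit of a linear process with non-negative coefficients and innovation law $\gamma$. If $\Xi$ is deterministic, the coefficients can be taken deterministic.
\end{thm}

\begin{proof}
By Theorem~\ref{t:univ} it suffices to construct a Cox sequence, or a Poisson sequence in the deterministic case. We move the large values of the $\varphi_k$ onto sparse random lattices, so that their sum behaves like their maximum.

Write $\Psi(I)=\cM(I)^\alpha$, which is $1$-self-similar. Put $a(y)=a_{\floor y}$ for $y\ge1$ and $a(y)=0$ for $y<1$. Then $a(nx)/a_n\to x^{1/\alpha}$ locally uniformly on $[0,\infty)$. Mark the $\varphi_k$ with independent uniform $2$-adic integers $\omega_k$, and let $e_k(i)=\sup_{(i-1,i]}\varphi_k^\alpha$. If $e_k(i)\in[4^r,4^{r+1})$ for an integer $r\ge0$, send the value $a(e_k(i))$ to the first site $i'\ge i$ with $i'\equiv\omega_k\pmod{2^r}$. Given $\Xi$, the mean number of values sent to $0$ is
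$$\sum_{r\ge0}2^{-r}\,2^r\,\Xi\Big(4^r\le\sup_{(0,1]}\varphi^\alpha<4^{r+1}\Big)<\infty.$$
Let $f_k(i')$ be the largest value that $\varphi_k$ sends to $i'$, or $0$ if there is none. Then $Y_i=\sum_kf_k(i)$ is a Cox sequence, and it is a Poisson sequence if $\Xi$ is deterministic. Put $U_i=\max_kf_k(i)$.

We first show that $U$ has extremal limit $\cM$. The sequence $2^{-u}\Psi((-2^u,2^u])$, $u\in\mathbb N$, is stationary. By Birkhoff's theorem it is a.s.~bounded on some set of integers with a positive density. The ratios of consecutive elements of such a set tend to $1$. By monotonicity, a.s.
$$\Psi((-T,T])\le T^{3/2}\qquad\text{for all large }T.$$
If a value of level $r$ starts or ends in $[1,n]$, and $n$ is large, it follows that $4^r\le\max\{n,2^r\}^{3/2}$. This forces $2^r\le n^{3/4}$. Therefore, a.s.~for large $n$,
$$a(\Psi(nI_n^-))\le\max_{i\in nI}U_i\le a(\Psi(nI_n^+)),$$
where $I_n^+$ and $I_n^-$ are $I$ enlarged and shrunk by $2n^{-1/4}$ at both ends. The variables $\Psi(nI_n^\pm)/n$ have the same joint law as the $\Psi(I_n^\pm)$. The latter converge in probability to $\Psi(I)$, because the value of $\Psi$ on an interval of length $\epsilon$ has the law of $\epsilon\Psi((0,1])$. This proves the claim for $U$.

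It remains to compare $Y$ with $U$. The values with $e_k(i)<n^{9/10}$ contribute whp at most $a(n^{9/10})\log n=o(a_n)$ to each of $Y_1,\ldots,Y_n$. Larger values reaching $[1,n]$ come whp from points with $\sup_{(-n,n]}\varphi_k^\alpha\ge n^{9/10}$. Given $\Xi$, the mean number of these points is at most
$$\ceil{2n^{1/6}}\ \Xi\Big(\sup_{(0,n^{5/6}]}\varphi^\alpha\ge n^{9/10}\Big).$$
The second factor tends to $0$ in probability, since $\Pr(\Psi((0,n^{5/6}])\ge n^{9/10})\to0$. So whp there are at most $n^{1/6}$ such points. Two of them can send such values to a common site only if their marks agree modulo $2^r$, where $r$ is the least integer with $4^{r+1}>n^{9/10}$. This has probability at most $2n^{-9/20}$. Since $n^{1/3}n^{-9/20}\to0$, whp it happens for no pair. Hence $\max_{1\le i\le n}(Y_i-U_i)/a_n\pto0$.
\end{proof}

\begin{cor}\label{c:dich}
Let $(a_n)$ satisfy $(\ref{e:RV})$. Every $M_1$ limit of the partial maxima of a linear process under this normalization has the form $(\ref{e:mix})$ if and only if $a_n=O(\sqrt n)$. If $a_n/\sqrt n$ is unbounded, there is a linear process with deterministic non-negative coefficients such that $M_n^X$ converges and
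\begin{equation}\label{e:echo}
\lim_{n\to\infty}\Pr(M_n^X(1)\le x)=\begin{cases}x^\alpha\exp\{-1-x^{-\alpha}\},&0<x\le1,\\ \exp\{-2x^{-\alpha}\},&x\ge1.\end{cases}
\end{equation}
\end{cor}

\begin{proof}
Sufficiency is Theorem~\ref{t:rigid}(a), the zero limit corresponding to $\Theta=0$. For the rest, let $(\tau_k,y_k)$ be a Poisson process on $\mathbb R\times(0,\infty)$ with intensity $d\tau\,\alpha y^{-\alpha-1}dy$. Let $\varphi_k$ equal $y_k$ at the two times $\tau_k$ and $\tau_k+y_k^\alpha$, and $0$ elsewhere. Theorem~\ref{t:maxid} applies, and
$$-\log\Pr(\cM((0,1])\le x)=\int_x^\infty(1+\min\{1,y^\alpha\})\,\alpha y^{-\alpha-1}\,dy.$$
This gives (\ref{e:echo}). That distribution function is not analytic at $x=1$, so it is neither an extreme value distribution nor a scale mixture of a Fr\'echet distribution.
\end{proof}

\begin{rem}\label{r:examples}
Samorodnitsky and Wang~\cite{SW19} obtained a two-parameter family of self-similar sup measures as limits for stationary infinitely divisible sequences. It contains sup measures of time-changed extremal processes as well as non-Fr\'echet ones. By Theorem~\ref{t:univ}, each member with self-similarity index greater than $1/2$ is also the limit for a linear process with deterministic coefficients.

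With random coefficients, Theorem~\ref{t:maxid} yields self-similar mixtures of extremal processes that are not of the form (\ref{e:mix}). An example is (\ref{e:fdd}) with $\Lambda(x)=\exp\{\xi-\floor{\alpha\log x+\xi}\}$, where $\xi$ is uniform on $[0,1]$. For $a_n=O(\sqrt n)$ such mixtures are excluded by Proposition~\ref{p:two}.
\end{rem}

\begin{rem}
The restriction $\alpha>2$ in Theorem~\ref{t:rigid}(b) is sharp. For $\alpha\le2$, apply Theorem~\ref{t:maxid} with $a_n\sim n^{1/\alpha}\log n$ and $\varphi_k=y_k1_{\{\tau_k\}}$. The partial maxima then converge to $V_\alpha$. Yet both tails of $\gamma$ are constant on the intervals $[z_{l-1},z_l)$, and $z_l/z_{l-1}\to\infty$. So no variable $c'Z^++c''Z^-$ has a regularly varying tail of negative index.
\end{rem}

\begin{thebibliography}{99}

\bibitem{BB97} P.~J. Bickel and P. B\"uhlmann, Closure of linear processes, \emph{J. Theoret. Probab.} \textbf{10} (1997), 445--479.

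\bibitem{BGT} N.~H. Bingham, C.~M. Goldie and J.~L. Teugels, \emph{Regular Variation}, Cambridge University Press, 1989.

\bibitem{DR85} R. Davis and S. Resnick, Limit theory for moving averages of random variables with regularly varying tail probabilities, \emph{Ann. Probab.} \textbf{13} (1985), 179--195.

\bibitem{Do40} W. Doeblin, Sur l'ensemble de puissances d'une loi de probabilit\'e, \emph{Studia Math.} \textbf{9} (1940), 71--96.

\bibitem{Gn43} B.~V. Gnedenko, Sur la distribution limite du terme maximum d'une s\'erie al\'eatoire, \emph{Ann. of Math.} \textbf{44} (1943), 423--453.

\bibitem{HJ74} J. Hoffmann-J{\o}rgensen, Sums of independent Banach space valued random variables, \emph{Studia Math.} \textbf{52} (1974), 159--186.

\bibitem{JMRS09} M. Jacobsen, T. Mikosch, J. Rosi\'nski and G. Samorodnitsky, Inverse problems for regular variation of linear filters, a cancellation property for $\sigma$-finite measures and identification of stable laws, \emph{Ann. Appl. Probab.} \textbf{19} (2009), 210--242.

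\bibitem{KS16} Z. Kabluchko and S. Stoev, Stochastic integral representations and classification of sum- and max-infinitely divisible processes, \emph{Bernoulli} \textbf{22} (2016), 107--142.

\bibitem{Kr20} D. Krizmani\'c, Maxima of linear processes with heavy-tailed innovations and random coefficients, arXiv:2008.00771.

\bibitem{Kr22} D. Krizmani\'c, Skorokhod $M_1$ convergence of maxima of multivariate linear processes with heavy-tailed innovations and random coefficients, arXiv:2208.04054.

\bibitem{Kr26} D. Krizmani\'c, Limit theory for a class of non-stationary linear processes with weakly dependent heavy-tailed innovations, arXiv:2609.32636.

\bibitem{LS16} C. Lacaux and G. Samorodnitsky, Time-changed extremal process as a random sup measure, \emph{Bernoulli} \textbf{22} (2016), 1979--2000.

\bibitem{La64} J. Lamperti, On extreme order statistics, \emph{Ann. Math. Statist.} \textbf{35} (1964), 1726--1737.

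\bibitem{LP18} G. Last and M. Penrose, \emph{Lectures on the Poisson Process}, Cambridge University Press, 2018.

\bibitem{Ma70} G. Maruyama, Infinitely divisible processes, \emph{Theory Probab. Appl.} \textbf{15} (1970), 1--22.

\bibitem{MS00} T. Mikosch and G. Samorodnitsky, The supremum of a negative drift random walk with dependent heavy-tailed steps, \emph{Ann. Appl. Probab.} \textbf{10} (2000), 1025--1064.

\bibitem{MY75} Y. Mittal and D. Ylvisaker, Limit distributions for the maxima of stationary Gaussian processes, \emph{Stochastic Process. Appl.} \textbf{3} (1975), 1--18.

\bibitem{OTV90} G.~L. O'Brien, P.~J.~J.~F. Torfs and W. Vervaat, Stationary self-similar extremal processes, \emph{Probab. Theory Related Fields} \textbf{87} (1990), 97--119.

\bibitem{OS15} T. Owada and G. Samorodnitsky, Maxima of long memory stationary symmetric $\alpha$-stable processes, and self-similar processes with stationary max-increments, \emph{Bernoulli} \textbf{21} (2015), 1575--1599.

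\bibitem{SW19} G. Samorodnitsky and Y. Wang, Extremal theory for long range dependent infinitely divisible processes, \emph{Ann. Probab.} \textbf{47} (2019), 2529--2562.

\bibitem{Wh02} W. Whitt, \emph{Stochastic-Process Limits}, Springer, New York, 2002.

\end{thebibliography}

\end{document}
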